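\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wout}{w^{\mathrm{out}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Shifting the Minimizer: A Short Convergence Proof for Federated Learning with Gradient Projection and Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Descours, Deroose and Ramon introduced two compressed Federated Learning algorithms, \texttt{ProjFL} and \texttt{ProjFL+EF}, and proved convergence bounds for strongly convex, convex and non-convex objectives. We give a short, self-contained proof of their results. The main one concerns Error Feedback, where the usual analysis compares the iterate with the minimizer and then corrects twice for the compression error. We compare it instead with the minimizer \emph{shifted by that error}. Both corrections disappear, and the resulting inequality has the same form and constants as its non-convex counterpart. A single calculation then proves all three cases, for a wider range of learning rates and with constants that are no larger.
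\end{abstract}

\section{Introduction}

In Federated Learning (FL), $M$ clients and a server cooperate to solve
\begin{equation*}
\min_{w\in\R^d} f(w),\qquad f=\frac1M\sum_{i=1}^M f_i,
\end{equation*}
where only client $i$ can compute stochastic gradients of $f_i$. To save bandwidth, the clients compress their messages. In the algorithms of Descours, Deroose and Ramon~\cite{DDR}, the component of a gradient along recent descent directions is sent exactly, and only the remainder is compressed. Their analysis has two parts:
\begin{enumerate}
\item \textbf{Unbiased compressors} \cite[Theorem 1]{DDR}. The algorithm \texttt{ProjFL} is an instance of stochastic gradient descent (SGD), and the only issue is its variance.
\item \textbf{Biased compressors} \cite[Theorem 2]{DDR}. The algorithm \texttt{ProjFL+EF} uses Error Feedback (EF). This is the harder result, and the main subject of this paper.
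\end{enumerate}

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A One-Line Convexity Estimate:} Let $w^*$ be a minimizer and $e$ the compression error. Bounding $f(w^*+e)$ from below by convexity and from above by smoothness gives directly the inequality that EF needs (Lemma~\ref{lem:key}). No cross term is left to estimate.
\item \textbf{One Proof for Three Settings:} That inequality also holds for non-convex objectives, with another potential. The stochastic argument is therefore done once, with no case distinction (Appendix~\ref{app:EF}).
\item \textbf{Full Strength:} We recover all six bounds of \cite{DDR}, with their learning rates, output distributions and constants (Theorem~\ref{thm:unbiased} and Corollary~\ref{cor:DDR}). For \texttt{ProjFL+EF} on convex objectives, the proof also divides each constant by at least $10$ and improves the contraction factor from $1-\eta\mu/2$ to $1-\eta\mu$ (Theorem~\ref{thm:EF}).
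\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setting} gives the assumptions and describes earlier proofs. Section~\ref{sec:algos} recalls the algorithms, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. The appendices contain the proofs.

\section{Setting and State of the Art}\label{sec:setting}

\subsection{Compressors and Stochastic Gradients}

At iteration $t\ge0$, client $i\in[M]$ receives $w_t$, computes $g_{t+1}^i=\nabla f_i(w_t)+\xi_{t+1}^i(w_t)$, and uses a compressor $\mathcal C_{t+1}^i$. Both $(\xi_t^i)$ and $(\mathcal C_t^i)$ are i.i.d.\ families of random maps $\R^d\to\R^d$, with generic members $\xi$ and $\mathcal C$. The two families and $w_0$ are mutually independent. We use the assumptions of \cite{DDR}, each required for all $w\in\R^d$:
\begin{itemize}
\item[(H1)] $\E[\mathcal C(w)]=w$ and $\E\|\mathcal C(w)\|^2\le\beta\|w\|^2$, where $\beta\ge1$.
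\item[(H1$'$)] $\E\|\mathcal C(w)-w\|^2\le(1-\delta)\|w\|^2$, where $0<\delta\le1$.
\item[(H2)] $\frac1M\sum_{i=1}^M\|\nabla f_i(w)\|^2\le a+b\|\nabla f(w)\|^2$, where $a,b>0$.
\item[(H3)] $\E[\xi(w)]=0$ and $\E\|\xi(w)\|^2\le\sigma^2$.
\end{itemize}

\subsection{Analyses of Error Feedback}

EF was brought to distributed training in \cite{Seide}. Following \cite{Mania,SCJ,KRSJ}, it is analyzed through the virtual iterate $\tilde w_t=w_t-e_t$, where $e_t$ is the average error stored by the clients. This sequence takes uncompressed steps, but its gradients are evaluated at $w_t$. For convex $f$, one therefore needs a lower bound on $\langle\nabla f(w_t),\tilde w_t-w^*\rangle$.

The standard derivation, from \cite[Lemma 3.1]{SCJ} and \cite[Section 3]{SK}, applies strong convexity between $w_t$ and $w^*$. Two corrections follow. The cross term $\langle\nabla f(w_t),e_t\rangle$ is split by Young's inequality and partly absorbed into $f(w_t)-f^*$. A second use of Young's inequality converts $\|w_t-w^*\|^2$ into $\|\tilde w_t-w^*\|^2$, and halves $\mu$. The same derivation appears in \cite{DG}, and the lemma of \cite{SCJ} is still used in recent work \cite{Moa}. Non-convex objectives have a separate descent lemma with different constants.

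The proof in \cite{DDR} follows Stich and Karimireddy~\cite{SK}. In addition to the two descent lemmas, it unrolls the error recursion and estimates a double sum with slowly increasing weights. The simplest earlier treatment we know under (H1$'$), (H2) and (H3) is that of Stich~\cite{Stich}, for EF without projection. It replaces the unrolling by a Lyapunov function but keeps the descent lemmas. We borrow that use of a Lyapunov function and simplify what remains:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & \cite{SK,DDR} & \cite{Stich} & This paper\\
\midrule
Unrolled error and weighted double sum & yes & no & no\\
Young inequalities in the convex descent step & 2 & 2 & 0\\
Descent inequalities to combine with the error bound & 2 & 2 & 1\\
\bottomrule
\end{tabular}
\end{center}

Berg Thomsen, Taylor and Dieuleveut~\cite{BTD1,BTD2} obtain tight rates for EF by a computer-aided search for Lyapunov functions. Their theorems for classical EF with general contractive compressors assume exact gradients, strong convexity and a minimizer common to all clients, so they do not cover the present setting.

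\section{The Two Algorithms}\label{sec:algos}

Both algorithms of \cite{DDR} maintain descent directions $\mathsf D_t^i$, starting from $\mathsf D_0^i=0$. Given $K\ge1$, let $\bar{\mathsf D}_t^i$ be the mean of the last $\min(K,t+1)$ directions of client $i$. Let $P_t^i$ be the orthogonal projector onto $(\bar{\mathsf D}_t^i)^\perp$, so that $P_t^i=I$ when $\bar{\mathsf D}_t^i=0$. The vectors written $\alpha_{t+1}^i\bar{\mathsf D}_t^i$ and $(g_{t+1}^i)^\perp$ in \cite{DDR} are then $(I-P_t^i)g_{t+1}^i$ and $P_t^ig_{t+1}^i$.

\subsection{Algorithm 1: \texttt{ProjFL}}

With learning rate $\eta$, one iteration is
\begin{equation}\label{eq:alg1}
\mathsf D_{t+1}^i=(I-P_t^i)g_{t+1}^i+\mathcal C_{t+1}^i(P_t^ig_{t+1}^i),
\qquad
w_{t+1}=w_t-\frac\eta M\sum_{i=1}^M\mathsf D_{t+1}^i .
\end{equation}

\subsection{Algorithm 2: \texttt{ProjFL+EF}}

Each client also stores an error $e_t^i$, with $e_0^i=0$. One iteration is
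\begin{equation}\label{eq:alg2}
\begin{aligned}
\mathsf M_{t+1}^i&=\mathcal C_{t+1}^i(e_t^i+\eta P_t^ig_{t+1}^i),
&\qquad e_{t+1}^i&=e_t^i+\eta P_t^ig_{t+1}^i-\mathsf M_{t+1}^i,\\
\mathsf D_{t+1}^i&=\eta(I-P_t^i)g_{t+1}^i+\mathsf M_{t+1}^i,
& w_{t+1}&=w_t-\frac1M\sum_{i=1}^M\mathsf D_{t+1}^i .
\end{aligned}
\end{equation}

\section{Theoretical convergence results}\label{sec:results}

\begin{definition}[Strong convexity]
A differentiable function $h$ is $\mu$-strongly convex, with $\mu>0$, if
\begin{equation}\label{eq:lower}
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac\mu2\|y-x\|^2\qquad(x,y\in\R^d).
\end{equation}
Convexity is the same inequality with $\mu=0$.
\end{definition}

\begin{definition}[Smoothness]
A differentiable function $h$ is $L$-smooth, with $L>0$, if $\nabla h$ is $L$-Lipschitz. Integration along a segment then gives
\begin{equation}\label{eq:upper}
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2\qquad(x,y\in\R^d).
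\end{equation}
\end{definition}

From now on, each $f_i$ is differentiable, $f$ is $L$-smooth, and $f^*=\inf f>-\infty$. In \cite{DDR}, smoothness, convexity and lower boundedness are assumed for each $f_i$. These properties pass to the average $f$, which is all we need.

For $T\ge1$, the output is $\wout=w_\tau$, where $\tau\in\{0,\dots,T\}$ is drawn independently of the run. Unless stated otherwise, $\tau$ is uniform.

\subsection{On Algorithm 1: \texttt{ProjFL}}

\begin{theorem}[{\cite[Theorem 1]{DDR}}]\label{thm:unbiased}
Assume (H1), (H2) and (H3), and set
\[
\gamma=1+b\frac{\beta-1}{M},\qquad \nu=\frac{a(\beta-1)+\beta\sigma^2}{M}.
\]
The iterates \eqref{eq:alg1} satisfy the following.
\begin{enumerate}
\item If $f$ is $\mu$-strongly convex with minimizer $w^*$, and $0\le\eta\le\frac{2}{\gamma(\mu+L)}$, then for all $t\ge0$,
\[
\E\|w_t-w^*\|^2\le\Big(1-2\eta\frac{\mu L}{\mu+L}\Big)^t\E\|w_0-w^*\|^2+\eta\frac{\mu+L}{2\mu L}\nu .
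\]
\item If $f$ is convex with a minimizer $w^*$, and $0<\eta\le\frac1{2\gamma L}$, then
\[
\E[f(\wout)]-f^*\le\frac{\E\|w_0-w^*\|^2}{\eta(T+1)}+\eta\nu .
\]
\item If $0<\eta\le\frac1{\gamma L}$, then, with no convexity assumption,
\[
\E\|\nabla f(\wout)\|^2\le\frac{2\,\E[f(w_0)-f^*]}{\eta(T+1)}+L\eta\nu .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:unbiased}, is the usual SGD argument in condensed form. We include it so that both theorems of \cite{DDR} are covered.

\subsection{On Algorithm 2: \texttt{ProjFL+EF}}

The effect of compression on the bounds is measured by
\[
R=\frac{(1-\delta)\eta^2}{\delta}\Big(\frac{2a}{\delta}+\sigma^2\Big).
\]

\begin{theorem}\label{thm:EF}
Assume (H1\/$'$), (H2) and (H3), and let
\begin{equation}\label{eq:step}
0<\eta\le\min\Big(\frac{\delta}{4L},\frac{\delta}{\sqrt{32b}\,L}\Big).
\end{equation}
The iterates \eqref{eq:alg2} satisfy the following.
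\begin{enumerate}
\item If $f$ is $\mu$-strongly convex with minimizer $w^*$, and $\mathbb P(\tau=t)\propto(1-\eta\mu)^{-t}$, then
\[
\E[f(\wout)]-f^*\le\frac{(1-\eta\mu)^{T+1}}{\eta}\E\|w_0-w^*\|^2+4LR+\frac{\eta\sigma^2}{M}.
\]
\item If $f$ is convex with a minimizer $w^*$, then
\[
\E[f(\wout)]-f^*\le\frac{\E\|w_0-w^*\|^2}{\eta(T+1)}+4LR+\frac{\eta\sigma^2}{M}.
\]
\item With no convexity assumption,
\[
\E\|\nabla f(\wout)\|^2\le\frac{4\,\E[f(w_0)-f^*]}{\eta(T+1)}+8L^2R+\frac{2L\eta\sigma^2}{M}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{DDR}}]\label{cor:DDR}
Assume (H1\/$'$), (H2) and (H3). For the three classes of objectives in Theorem~\ref{thm:EF}, respectively, the iterates \eqref{eq:alg2} satisfy the following.
\begin{enumerate}
\item If $0<\eta\le\min\big(\frac{\delta}{L(4+\delta)},\frac{\delta}{\sqrt{40(2L+\mu)bL}}\big)$ and $\mathbb P(\tau=t)\propto(1-\frac{\eta\mu}2)^{-t}$, then
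\[
\E[f(\wout)]-f^*\le\frac{10}\eta\Big(1-\frac{\eta\mu}2\Big)^{T+1}\E\|w_0-w^*\|^2+20(2L+\mu)R+\frac{10\eta\sigma^2}{M}.
\]
\item If $0<\eta\le\min\big(\frac{\delta}{L(4+\delta)},\frac{\delta}{\sqrt{80b}\,L}\big)$, then
\[
\E[f(\wout)]-f^*\le\frac{10\,\E\|w_0-w^*\|^2}{\eta(T+1)}+80LR+\frac{10\eta\sigma^2}{M}.
\]
\item If $0<\eta\le\frac{\delta}{4\sqrt{2(b+1)}\,L}$, then
\[
\E\|\nabla f(\wout)\|^2\le\frac{8\,\E[f(w_0)-f^*]}{\eta(T+1)}+8L^2R+\frac{4L\eta\sigma^2}{M}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Each condition on $\eta$ implies \eqref{eq:step}. In item 1, $f$ is also $\frac\mu2$-strongly convex, and applying Theorem~\ref{thm:EF} with $\frac\mu2$ gives the stated law of $\tau$ and contraction factor. In all three items, every term of Theorem~\ref{thm:EF} is then at most the corresponding term above.
\end{proof}

\begin{remark}\label{rem:P}
The proofs use only that $P_t^i$ is a linear map of norm at most $1$, determined by the past. Taking $P_t^i=I$ gives compressed SGD and classical EF. The bounds also hold for the variant suggested in the conclusion of \cite{DDR}, in which the component in the span of the last $K$ directions is sent exactly.
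\end{remark}

\noindent\textbf{On the proof of Theorem~\ref{thm:EF}.}
The analysis tracks the vector $\tilde w_t-w^*$, but the available gradient is $\nabla f(w_t)$. The mismatch is removed by regrouping:
\[
(w_t-e_t)-w^*=w_t-(w^*+e_t).
\]
Strong convexity between $w_t$ and $w^*+e_t$ thus produces exactly the inner product and the squared distance that are needed. Since $\nabla f(w^*)=0$, the shift costs only $f(w^*+e_t)-f^*\le\frac L2\|e_t\|^2$.

Comparing a lower and an upper quadratic model at a third point is classical. It underlies the cocoercivity and interpolation inequalities \cite[Theorem 2.1.5]{Nesterov}, \cite{THG}. So is the study of stochastic iterations through a general smooth potential \cite[Chapter 2]{Polyak}. What we have not seen in earlier analyses of EF is the choice of $w^*+e_t$ as the third point, and the common treatment of the three settings that it allows.

\section{Conclusion and Discussion}\label{sec:conclusion}

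The convergence of \texttt{ProjFL+EF} reduces to one deterministic inequality, two one-step estimates and a telescoping sum. The orders of convergence are those of \cite{DDR,Stich}; the gain is in the proof and the constants.

The argument has two limitations. First, it uses convexity at $w^*+e_t$ as well as at $w^*$. This is within the hypotheses of \cite{DDR}, but excludes the larger quasi-convex class treated in \cite{SK}. Second, as in \cite{DDR}, the bounds are the same with or without projection (Remark~\ref{rem:P}), so they do not quantify its benefit.

\appendix

\section{Two Lemmas}\label{app:lemmas}

We write $\E_t$ for the expectation conditional on $w_0$ and on all $\xi_s^i,\mathcal C_s^i$ with $s\le t$. These variables determine $w_t$, $e_t^i$ and $P_t^i$. Comparing \eqref{eq:lower} with \eqref{eq:upper} shows that $\mu\le L$. If a function $h\ge0$ satisfies \eqref{eq:upper}, then the choice $y=x-\nabla h(x)/L$ gives the standard bound
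\begin{equation}\label{eq:self}
\|\nabla h(x)\|^2\le2Lh(x).
\end{equation}

We define a potential $\Phi$ and an optimality measure $Q$ as follows:
\[
\begin{array}{lll}
\text{convex case }(\mu\ge0):&\Phi(w)=\frac L2\|w-w^*\|^2,&\quad Q(w)=2L(f(w)-f^*);\\[4pt]
\text{non-convex case (set }\mu=0):&\Phi(w)=f(w)-f^*,&\quad Q(w)=\|\nabla f(w)\|^2 .
\end{array}
\]
In both cases $\Phi$ is nonnegative and $L$-smooth, and $\|\nabla f\|^2\le Q$, by \eqref{eq:self} in the convex case.

\begin{lemma}\label{lem:key}
In both cases, for all $w,e\in\R^d$,
\[
2\langle\nabla\Phi(w-e),\nabla f(w)\rangle\ge Q(w)+2\mu\Phi(w-e)-L^2\|e\|^2 .
\]
\end{lemma}

\begin{proof}
In the convex case, \eqref{eq:lower} at $x=w$ and \eqref{eq:upper} at $x=w^*$ give
\[
f(w)-\langle\nabla f(w),w-e-w^*\rangle+\frac\mu2\|w-e-w^*\|^2\le f(w^*+e)\le f^*+\frac L2\|e\|^2 ,
\]
and we multiply by $2L$. In the non-convex case, expand $\|\nabla f(w)-\nabla f(w-e)\|^2\le L^2\|e\|^2$ and drop $\|\nabla f(w-e)\|^2$.
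\end{proof}

The second lemma is the usual telescoping sum.

\begin{lemma}\label{lem:sum}
Let $0<\rho\le1$, $c>0$, $N\ge0$ and $\Theta=\sum_{t=0}^T\rho^{-t}$. Suppose that nonnegative random variables $V_t$ satisfy $\E_t[V_{t+1}]+cQ(w_t)\le\rho V_t+cN$ for all $t\ge0$. If $\mathbb P(\tau=t)=\rho^{-t}/\Theta$, then
\[
\E[Q(\wout)]\le\frac{\rho\,\E[V_0]}{c\,\Theta}+N .
\]
\end{lemma}

\begin{proof}
We may assume $\E[V_0]<\infty$. All $\E[V_t]$ and $\E[Q(w_t)]$ are then finite by induction. Sum the inequalities $c\rho^{-t}(\E[Q(w_t)]-N)\le\rho^{1-t}\E[V_t]-\rho^{-t}\E[V_{t+1}]$ over $0\le t\le T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}

By \eqref{eq:alg1}, $\mathsf D_{t+1}^i-g_{t+1}^i=\mathcal C_{t+1}^i(P_t^ig_{t+1}^i)-P_t^ig_{t+1}^i$. Given the past and $g_{t+1}^i$, this vector is centered and has second moment at most $(\beta-1)\|g_{t+1}^i\|^2$, by (H1). Hence, given the past, the vectors $\mathsf D_{t+1}^i$ are independent, with means $\nabla f_i(w_t)$ and variances at most $\sigma^2+(\beta-1)(\|\nabla f_i(w_t)\|^2+\sigma^2)$. By (H2), their average has second moment at most $\gamma\|\nabla f(w_t)\|^2+\nu$. Applying \eqref{eq:upper} to $\Phi$ gives
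\begin{equation}\label{eq:sgd}
\E_t[\Phi(w_{t+1})]+\eta\Gamma(w_t)\le\Phi(w_t)+\frac{L\eta^2\nu}{2},
\qquad
\Gamma:=\langle\nabla\Phi,\nabla f\rangle-\frac{L\eta\gamma}{2}\|\nabla f\|^2 .
\end{equation}

\begin{proof}[Proof of item 1]
We need the case of \cite[Theorem 2.1.12]{Nesterov} in which one point is $w^*$, and we include its proof. Write $z=w-w^*$. The functions $f(w)-f^*-\frac\mu2\|z\|^2$ and $\frac L2\|z\|^2-f(w)+f^*$ are nonnegative and satisfy \eqref{eq:upper} with $L-\mu$ in place of $L$. (Both vanish if $L=\mu$.) Adding their bounds \eqref{eq:self} gives $\|\nabla f(w)-\mu z\|^2+\|Lz-\nabla f(w)\|^2\le(L-\mu)^2\|z\|^2$, that is,
\[
(\mu+L)\langle z,\nabla f(w)\rangle\ge\|\nabla f(w)\|^2+\mu L\|z\|^2 .
\]
Since $\eta\gamma\le\frac2{\mu+L}$, we get $\eta\Gamma\ge q\Phi$, where $q=2\eta\frac{\mu L}{\mu+L}\in[0,1]$. Thus \eqref{eq:sgd} yields
\[
\E\|w_{t+1}-w^*\|^2\le(1-q)\E\|w_t-w^*\|^2+\eta^2\nu .
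\]
For $\eta>0$, iterate and use $\sum_{k\ge0}(1-q)^k=1/q$. The case $\eta=0$ is trivial.
\end{proof}

\begin{proof}[Proof of items 2 and 3]
In item 2, Lemma~\ref{lem:key} with $e=0$ gives $\Gamma\ge\frac12Q-\frac14Q=\frac14Q$. In item 3, $\Gamma\ge Q-\frac12Q=\frac12Q$. Apply Lemma~\ref{lem:sum} to \eqref{eq:sgd} with $V_t=\Phi(w_t)$, $\rho=1$, and $(c,N)=(\frac\eta4,2L\eta\nu)$ or $(\frac\eta2,L\eta\nu)$, respectively. In item 2, divide the result by $2L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:EF}}\label{app:EF}

Let $e_t$, $g_{t+1}$ and $U_t$ be the averages over $i$ of $e_t^i$, $g_{t+1}^i$ and $\|e_t^i\|^2$. Then $\|e_t\|^2\le U_t$ and $U_0=0$. Set $\tilde w_t=w_t-e_t$ and $\rho=1-\eta\mu$. By \eqref{eq:step} and $\mu\le L$, we have $1-\frac\delta4\le\rho\le1$.

\begin{proof}[Proof of items 1, 2 and 3]
\textbf{Step 1: the potential.}
By \eqref{eq:alg2}, $\mathsf D_{t+1}^i+e_{t+1}^i=\eta g_{t+1}^i+e_t^i$, so $\tilde w_{t+1}=\tilde w_t-\eta g_{t+1}$. We apply \eqref{eq:upper} to $\Phi$, using (H3) and the independence of the noises. We then use Lemma~\ref{lem:key}, $\|\nabla f\|^2\le Q$ and $L\eta\le\frac14$:
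\begin{align}
\E_t[\Phi(\tilde w_{t+1})]
&\le\Phi(\tilde w_t)-\eta\langle\nabla\Phi(\tilde w_t),\nabla f(w_t)\rangle+\frac{L\eta^2}2\Big(\|\nabla f(w_t)\|^2+\frac{\sigma^2}M\Big)\notag\\
&\le\rho\,\Phi(\tilde w_t)-\frac{3\eta}8Q(w_t)+\frac{\eta L^2}2U_t+\frac{L\eta^2\sigma^2}{2M}.\label{eq:descent}
\end{align}

\noindent\textbf{Step 2: the error.}
This is the standard one-step estimate, as in \cite{SK,Stich,DDR}. By (H1$'$), (H3) and $\|P_t^i\|\le1$,
\begin{align*}
\E_t\|e_{t+1}^i\|^2
&\le(1-\delta)\Big(\|e_t^i+\eta P_t^i\nabla f_i(w_t)\|^2+\eta^2\sigma^2\Big)\\
&\le(1-\delta)\Big(\frac{\|e_t^i\|^2}{1-\delta/2}+\frac{\eta^2\|\nabla f_i(w_t)\|^2}{\delta/2}+\eta^2\sigma^2\Big),
\end{align*}
where the second line uses the convexity of $\|\cdot\|^2$. Average over $i$, and use $1-\delta\le(1-\frac\delta2)^2$, (H2) and $\|\nabla f\|^2\le Q$:
\begin{equation}\label{eq:error}
\E_t[U_{t+1}]\le\Big(1-\frac\delta2\Big)U_t+\frac{2b\eta^2}{\delta}Q(w_t)+\delta R .
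\end{equation}

\noindent\textbf{Step 3: the sum.}
Let $\lambda=2\eta L^2/\delta$ and $V_t=\Phi(\tilde w_t)+\lambda U_t$, and add $\lambda$ times \eqref{eq:error} to \eqref{eq:descent}. The coefficient of $U_t$ is $\lambda(1-\frac\delta4)\le\lambda\rho$. The coefficient of $Q(w_t)$ is $-\frac{3\eta}8+\frac{4b\eta^3L^2}{\delta^2}\le-\frac\eta4$, by \eqref{eq:step}. Therefore
\[
\E_t[V_{t+1}]+\frac\eta4Q(w_t)\le\rho V_t+\frac\eta4\Big(8L^2R+\frac{2L\eta\sigma^2}{M}\Big),
\]
and Lemma~\ref{lem:sum} gives
\[
\E[Q(\wout)]\le\frac{4\rho}{\eta\,\Theta}\E[\Phi(w_0)]+8L^2R+\frac{2L\eta\sigma^2}{M}.
\]
In item 1, $\rho/\Theta\le\rho^{T+1}$. In items 2 and 3, $\rho=1$ and $\Theta=T+1$. Substituting the definitions of $\Phi$ and $Q$, and dividing by $2L$ in items 1 and 2, gives the three bounds.
\end{proof}

\end{document}
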